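# A Short Proof of Fisher Efficiency for Localized Homogeneous Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper is concerned with the estimation of unnormalized models on discrete spaces. The main theorem of Takenouchi and Kanamori (2017) states that the minimizer of an empirically localized pseudo-spherical divergence has the same limit distribution as the maximum likelihood estimator. We give a short proof. A difference quotient shows that the estimating equation is exactly the likelihood equation with weights that tend to one, so no Hessian, delta method or remainder estimate is needed. The proof covers all tuning parameters and the many-term extension of the divergence, and it uses one derivative of the model. On countably infinite spaces it applies under an explicit tail condition, which the Poisson model satisfies. We also show that the theorem is false on such spaces if no condition is imposed.

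**Keywords:** unnormalized model, empirical localization, Fisher efficiency, estimating equation

## 1. Introduction

For many models on discrete spaces, including Boltzmann machines, the normalization constant is too expensive to compute, and so is the maximum likelihood estimator (MLE). Takenouchi and Kanamori (2017) avoided the constant by minimizing a localized pseudo-spherical (PS) divergence, and their Theorem 7 states that no efficiency is lost. Its proof expands the gradient in the parameter, evaluates a Hessian with six terms, and expands again in the empirical distribution. Uehara et al. (2019) treated the estimator as a Z-estimator with nuisance parameters, assuming bounded second derivatives to control the remainder. Takenouchi (2026) carried the expansions over to deformed Bregman divergences. For related divergences between normalized models on countable spaces, Lindsay (1994) and Maji et al. (2014) bounded the remainders by comparison with Hellinger residuals.

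In this paper, we replace the expansions with an identity that writes the gradient as a weighted sum of the residuals between the model and the data. The theorem then follows from the limit of the weights. The ingredients are classical. Ferguson (1958) obtained best asymptotically normal estimators, in the sense of Neyman (1949), as roots of linear forms in the residuals. Lindsay (1994) recentered estimating equations using the zero mean of the score, and dominated infinite sums by square roots of the probabilities. Basu and Lindsay (2004) put minimum disparity equations in weighted form in order to solve them numerically. Our contribution is to bring the localized PS-divergence into such a form, with its logarithms and unobserved points absorbed in the weights, and to bound these weights on infinite spaces.

Section 2 fixes the notation and assumptions. Section 3 derives the identity and Section 4 proves the theorem, with the interchange of limits and infinite sums justified in Appendix A. Section 5, which the proof does not use, examines the assumptions.

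## 2. Settings

Let $\mathcal X$ be finite or countably infinite, and write $\langle f\rangle=\sum_{x\in\mathcal X}f(x)$. For $\theta\in\Theta\subset\mathbb R^m$, the unnormalized and normalized models are
$$q_\theta=\exp\psi_\theta,\qquad \bar q_\theta=q_\theta/Z_\theta,\qquad Z_\theta=\langle q_\theta\rangle<\infty .$$
The observations $x_1,\dots,x_n$ are i.i.d. from $p=\bar q_{\theta_0}$. Their empirical distribution is $\tilde p$, and its support is $\mathcal Z$. We put $0^a=0$ for every real $a$, so that sums containing $\tilde p^a$ run over $\mathcal Z$. This is the empirical localization. Limits of random quantities are in probability unless stated otherwise, and events whose probability tends to zero are ignored.

Take positive $\delta_1,\dots,\delta_k$ with sum one and real $\alpha_1,\dots,\alpha_k$ that are not all equal. With $\bar\alpha=\sum_{\ell=1}^k\delta_\ell\alpha_\ell$, the localized PS-divergence is
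$$S(\theta)=\sum_{\ell=1}^k\delta_\ell\log\langle\tilde p^{\alpha_\ell}q_\theta^{1-\alpha_\ell}\rangle-\log\langle\tilde p^{\bar\alpha}q_\theta^{1-\bar\alpha}\rangle. \tag{1}$$
This is the general divergence $S_{\boldsymbol\alpha,\boldsymbol\delta}$ of Takenouchi and Kanamori (2017). Their $S_{\alpha,\alpha',\gamma}$ is the case $(\alpha_1,\alpha_2)=(\alpha,\alpha')$ and $(\delta_1,\delta_2)=(1,\gamma)/(1+\gamma)$, where $\gamma>0$.

Put $\alpha_0=\bar\alpha$ and $\delta_0=-1$. Then
$$\sum_{\ell=0}^k\delta_\ell=\sum_{\ell=0}^k\delta_\ell\alpha_\ell=0,\qquad \kappa:=\sum_{\ell=0}^k\delta_\ell\alpha_\ell^2=\sum_{\ell=1}^k\delta_\ell(\alpha_\ell-\bar\alpha)^2>0. \tag{2}$$
Hence $Z_\theta$ cancels, and
$$S(\theta)=\sum_{\ell=0}^k\delta_\ell\log N_{\alpha_\ell}(\theta),\qquad N_a(\theta)=\langle\tilde p^a\bar q_\theta^{1-a}\rangle. \tag{3}$$

The original theorem leaves its regularity conditions implicit. We use the following, in which $\psi'_\theta=\nabla_\theta\psi_\theta$, $L(x)=\log(e/p(x))$ and $\beta=\max(1,\alpha_1,\dots,\alpha_k)$.

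**(A1)** Every $\psi_\theta(x)$ is continuously differentiable in $\theta$ on a ball $B\subset\Theta$ centered at $\theta_0$, and the Fisher information $I=\mathrm{Var}_p[\psi'_{\theta_0}]$ is nonsingular.

**(A2)** There is a constant $C$ with $\|\psi'_\theta(x)\|\le CL(x)$ for all $\theta\in B$ and all $x$. Moreover, $\langle p^\tau\rangle<\infty$ for some $0<\tau<1/(2\beta)$.

**Example 1** *If $\mathcal X$ is finite, (A2) follows from (A1) after shrinking $B$. This includes Boltzmann machines with or without hidden variables.*

**Example 2** *For the Poisson model $\psi_\theta(x)=x\theta-\log x!$, we have $\psi'_\theta(x)=x$, $L(x)\sim x\log x$, and $\langle p^\tau\rangle<\infty$ for all $\tau>0$. Both conditions hold for all tuning parameters.*

By (A2), $q_\theta\le q_{\theta_0}(e/p)^{C\|\theta-\theta_0\|}$. After shrinking $B$, both $q_\theta$ and $\|\nabla q_\theta\|$ are therefore bounded by a multiple of the summable function $\sqrt p$, and $Z_\theta$ can be differentiated term by term. Thus the score $s_\theta=\nabla\log\bar q_\theta=\psi'_\theta-\langle\bar q_\theta\psi'_\theta\rangle$ is continuous on $B$, and for some constant $C'$,
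$$\langle\bar q_\theta s_\theta\rangle=0,\qquad\|s_\theta\|\le C'L,\qquad\|\nabla\bar q_\theta\|\le C'\sqrt p. \tag{4}$$
We write $s=s_{\theta_0}$, so that $I=\langle pss^T\rangle$.

## 3. Exact Form of the Estimating Equation

For $t\ge0$, consider the difference quotient
$$g_a(t)=\frac{t^a-1}{t-1}\quad(t\ne1),\qquad g_a(1)=a .$$
It is continuous on $(0,\infty)$, and $g_a(0)=1$. At every point of $\mathcal X$, observed or not,
$$\tilde p^a\bar q_\theta^{1-a}=\bar q_\theta+(\tilde p-\bar q_\theta)\,g_a(\tilde p/\bar q_\theta). \tag{5}$$

**Lemma 1** *For $\theta\in B$,*
$$\nabla S(\theta)=\kappa\,\langle(\bar q_\theta-\tilde p)\,W_\theta\,s_\theta\rangle,\qquad W_\theta=\frac1\kappa\sum_{\ell=0}^k\delta_\ell(\alpha_\ell-1)\frac{g_{\alpha_\ell}(\tilde p/\bar q_\theta)}{N_{\alpha_\ell}(\theta)} .$$

**Proof** By (5) and $\langle\bar q_\theta s_\theta\rangle=0$,
$$\nabla N_a=(1-a)\langle\tilde p^a\bar q_\theta^{1-a}s_\theta\rangle=(a-1)\langle(\bar q_\theta-\tilde p)\,g_a(\tilde p/\bar q_\theta)\,s_\theta\rangle .$$
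Substitute this into the gradient of (3). ■

With $W_\theta$ replaced by $1$, the equation $\nabla S=0$ is the likelihood equation.

## 4. Fisher Efficiency of the Estimator

The following is Theorem 7 of Takenouchi and Kanamori (2017), with its assumptions written out.

**Theorem 2** *Assume (A1) and (A2). Let $\hat\theta$ be a minimizer of $S$, or any stationary point, such that $\hat\theta\to\theta_0$. Then*
$$\sqrt n(\hat\theta-\theta_0)=I^{-1}\frac1{\sqrt n}\sum_{i=1}^ns(x_i)+o_p(1)\ \xrightarrow{\ d\ }\ \mathcal N(0,I^{-1}).$$

**Proof** Put $h=W_{\hat\theta}s_{\hat\theta}$ and $D=\int_0^1\nabla\bar q_{\theta_0+u(\hat\theta-\theta_0)}\,du$. Since $\bar q_{\hat\theta}-p=D^T(\hat\theta-\theta_0)$, Lemma 1 reads
$$\kappa^{-1}\nabla S(\hat\theta)=\langle hD^T\rangle(\hat\theta-\theta_0)-\langle(\tilde p-p)h\rangle. \tag{6}$$

We now take limits in three sums term by term. This needs no justification for finite $\mathcal X$, and Appendix A supplies it for infinite $\mathcal X$. At each $x$, both $\tilde p$ and $\bar q_{\hat\theta}$ tend to $p>0$, so
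$$N_{\alpha_\ell}(\hat\theta)\to\langle p\rangle=1. \tag{7}$$
Therefore $W_{\hat\theta}\to\kappa^{-1}\sum_{\ell=0}^k\delta_\ell(\alpha_\ell-1)\alpha_\ell=1$ by (2). Thus at each $x$ we have $h\to s$, $D\to ps$ and $\sqrt n(\tilde p-p)=O_p(1)$, which give
$$\langle hD^T\rangle\to I,\qquad\langle\sqrt n(\tilde p-p)(h-s)\rangle\to0. \tag{8}$$
The left side of (6) is zero. Hence
$$(I+o_p(1))\sqrt n(\hat\theta-\theta_0)=\sqrt n\langle(\tilde p-p)s\rangle+o_p(1)=\frac1{\sqrt n}\sum_{i=1}^ns(x_i)+o_p(1),$$
and the central limit theorem and Slutsky's lemma finish the proof. ■

**Remark 3** *The original proof also presupposes $\hat\theta\to\theta_0$, since it discards a term of order $\|\hat\theta-\theta_0\|^2$. It uses second derivatives as well, so on finite spaces Theorem 2 assumes less. On infinite spaces, (A2) takes the place of remainder estimates that the original proof uses without verification.*

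## 5. Role of the Assumptions

### 5.1 Consistency

Consistent minimizers always exist locally, and under standard identifiability the hypothesis $\hat\theta\to\theta_0$ can often be proved for the global minimizer. Call $\theta_0$ *identifiable* if pointwise convergence $c_jq_{\theta_j}\to p$, with constants $c_j>0$, implies $\theta_j\to\theta_0$.

**Proposition 4** *Assume (A1) and (A2).*

*(i) There is a consistent estimator that is a local minimizer of $S$ with probability tending to one.*

*(ii) Let $\theta_0$ be identifiable. Suppose that $\bar\alpha=1$, or that for every $\varepsilon>0$ there is a constant $C_\varepsilon$ with*
$$|\log(\bar q_\theta/p)|\le\varepsilon L+C_\varepsilon\quad\text{for all }\theta\in\Theta. \tag{9}$$
*Then every sequence of global minimizers of $S$ is consistent.*

Appendix B contains the proof. If $\Theta$ is compact, then (9) holds and a global minimizer exists, both for continuous models on finite spaces and for the Poisson model.

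The case emphasized by Takenouchi and Kanamori (2017) is $\bar\alpha=1$ with an exponential model $\psi_\theta=\theta^T\phi+b$ on a convex $\Theta$. Here no compactness is needed. The function $S$ is a positive combination of log-sum-exp functions and hence convex, so the local minimizer in (i) is global. Also, $\theta_0$ is identifiable, because the differences $\phi(x)-\phi(y)$ span $\mathbb R^m$ when $I$ is nonsingular.

### 5.2 Failure of the Unrestricted Statement

The theorem cannot be asserted for global minimizers in complete generality, nor for arbitrary tails.

**Proposition 5** *(i) Let $\mathcal X=\{0,1,2\}$, $q_\theta(x)=e^{\theta x}$, $\Theta=\mathbb R$ and $0<\alpha'<\alpha<1$. With probability tending to one, $S$ has no global minimizer.*

*(ii) Let $\mathcal X=\{1,2,\dots\}$, $q_\theta(x)=x^{-\theta}$, $\Theta=(1,\infty)$, $\theta_0=3/2$ and $(\alpha,\alpha',\gamma)=(2,-1,1/2)$. No sequence of stationary points of $S$ is consistent.*

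Appendix C contains the proof. In (ii), the model is a regular exponential family, $S$ is convex, and the tuning parameters are among those of the original experiments. Of (A1) and (A2), only the summability of $p^\tau$ fails.

## 6. Conclusions

We showed that the estimating equation of the localized PS-divergence is a likelihood equation with weights tending to one, and read off Fisher efficiency from this form. The tuning parameters enter the limit only through the constant $\kappa$, which cancels. On infinite spaces some tail condition is necessary. We do not claim that the exponent in (A2) is optimal, and finding the exact threshold is left for future work.

## Appendix A. Proof of (7) and (8) on Infinite Spaces

Write $f\lesssim v$ if $\|f(x)\|\le Mv(x)$ for all $x$, where $M=O_p(1)$ does not depend on $x$. A sum $\langle f\rangle$ whose terms have a summable pointwise limit may be passed to the limit term by term if
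$$f\lesssim v\quad\text{for some }v\ge0\text{ with }\mathbb E[v(x)]\le p(x)^\tau. \tag{10}$$
Indeed, by Markov's inequality, the sum of $v$ outside a large finite set is small in probability, uniformly in $n$.

To verify (10), we use three bounds, in which $\varepsilon>0$ is arbitrary:
$$\tilde p/p\lesssim p^{-\tau},\qquad p/\tilde p\lesssim L\ \text{ on }\mathcal Z,\qquad(\bar q_{\hat\theta}/p)^{\pm1}\lesssim p^{-\varepsilon}. \tag{11}$$
The first follows from $\mathbb E\langle\tilde p\,p^{\tau-1}\rangle=\langle p^\tau\rangle<\infty$. The third follows from $|\log(\bar q_{\hat\theta}/p)|\le C'\|\hat\theta-\theta_0\|L$.

For the second, recall that a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$ (Mitzenmacher and Upfal, 2005, Theorem 4.5). For $K\ge1$, the event $0<\tilde p(x)\le p(x)/(8KL(x))$ is possible only if $np(x)\ge8KL(x)$. Its probability is thus at most $e^{-KL(x)}\le e^{-K}p(x)$, and the union over $x$ has probability at most $e^{-K}$. This bound holds for every $p$.

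Let $a$ be one of $\alpha_0,\dots,\alpha_k$, so that $a\le\beta$. The behavior of $g_a$ at $0$ and $\infty$ shows that $|g_a(t)|\le\mathrm{const}\cdot(1+t^{\beta-1}+t^{-|a|})$ for $t>0$. By (11), $g_a(0)=1$ and $L\lesssim p^{-\varepsilon}$, we get $L\,g_a(\tilde p/\bar q_{\hat\theta})\lesssim p^{-(\beta-1)\tau-\varepsilon}$ for every $\varepsilon>0$. Choosing $\varepsilon=1/2-\beta\tau$ gives
$$L\,g_a(\tilde p/\bar q_{\hat\theta})\lesssim p^{\tau-1/2}.$$

Also $\tilde p,\ \bar q_{\hat\theta},\ D\lesssim\sqrt p$ by (11) and (4). By (5), the terms of $N_a(\hat\theta)$ are therefore $\lesssim p^\tau$, which proves (7). Consequently $h,\ s\lesssim p^{\tau-1/2}$, and
$$hD^T\lesssim p^\tau,\qquad\sqrt n(\tilde p-p)(h-s)\lesssim\sqrt n\,|\tilde p-p|\,p^{\tau-1/2}.$$
Both satisfy (10), since $\mathbb E[\sqrt n\,|\tilde p-p|]\le\sqrt p$. This proves (8). ■

## Appendix B. Proof of Proposition 4

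Equations (6)–(8) hold for every consistent $\hat\theta$, stationary or not.

(i) Let $\hat\theta$ minimize $S$ on the closed ball of radius $n^{-1/4}$ about $\theta_0$, and put $\Delta=\hat\theta-\theta_0$. Minimality gives $\Delta^T\nabla S(\hat\theta)\le0$. By (6) and (8),
$$\Delta^T(I+o_p(1))\Delta\le\|\Delta\|\,O_p(n^{-1/2}).$$
Hence $\Delta=O_p(n^{-1/2})$, and $\hat\theta$ is interior to the ball with probability tending to one.

(ii) On $\mathcal Z$, put $r_a=\tilde p^a\bar q_\theta^{1-a}/N_a(\theta)$ and $u_\ell=e^{S(\theta)}r_{\alpha_\ell}/r_{\bar\alpha}$. Then $\sum_{\ell=1}^k\delta_\ell\log u_\ell=0$, and so
$$e^{S(\theta)}-1=\sum_{\ell=1}^k\delta_\ell\sum_{x\in\mathcal Z}r_{\bar\alpha}\,(u_\ell-1-\log u_\ell). \tag{12}$$
Every term on the right is nonnegative. For a global minimizer $\hat\theta$, we thus have $0\le S(\hat\theta)\le S(\theta_0)\to0$, by (7) applied at $\theta_0$.

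At $\theta=\hat\theta$, we claim that $1/r_{\bar\alpha}(x)=O_p(1)$ for each $x$. If $\bar\alpha=1$, this holds because $r_1=\tilde p$. Under (9), the third bound in (11) holds without consistency. The numerator of $r_{\bar\alpha}(x)$ is then bounded away from zero in probability. The denominator is $O_p(1)$, because its terms are $\lesssim p^\tau$ as in Appendix A.

Now (12) forces $u_\ell(x)\to1$ for all $\ell$ and $x$. Relabel so that $\alpha_1\ne\alpha_2$. We have $(u_1/u_2)^{1/(\alpha_2-\alpha_1)}=c\,q_{\hat\theta}/\tilde p$ with $c>0$ not depending on $x$, so $c\,q_{\hat\theta}(x)\to p(x)$ for each $x$. Since $\mathcal X$ is countable, every subsequence has a further subsequence along which this holds almost surely for all $x$. Identifiability gives $\hat\theta\to\theta_0$. ■

## Appendix C. Proof of Proposition 5

(i) Suppose that all three points are observed. As $\theta\to\infty$, we have $N_a(\theta)\to\tilde p(2)^a$ for $a<1$, so $S(\theta)\to0$ by (2). By (12), a global minimizer must then satisfy $S(\theta)=0$ and $\bar q_\theta=\tilde p$. This requires $\tilde p(1)^2-\tilde p(0)\tilde p(2)=0$. The probability of that event tends to zero, because $\sqrt n$ times the left side has a nondegenerate normal limit.

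(ii) With $r_2\propto\tilde p^2x^\theta$ and $r_{-1}\propto x^{-2\theta}/\tilde p$ as probability functions on $\mathcal Z$,
$$S'(\theta)=\tfrac23\bigl(\langle r_2\log x\rangle-\langle r_{-1}\log x\rangle\bigr).$$
Evaluate this at any $\hat\theta\to3/2$. We may assume that $\hat\theta>7/5$ and $1\in\mathcal Z$.

The second bound in (11) gives $x^{-2\hat\theta}/\tilde p\lesssim x^{-13/10}L$ on $\mathcal Z$, and the term at $x=1$ is at least one. Hence $\langle r_{-1}\log x\rangle=O_p(1)$.

On the other hand, $\Pr(x_1>n^{3/2})$ is of order $n^{-3/4}$, so some observation exceeds $n^{3/2}$ with probability tending to one. Then $\langle\tilde p^2x^{\hat\theta}\rangle\ge n^{-2+21/10}\to\infty$. It follows that $r_2(x)\to0$ for each $x$, and so $\langle r_2\log x\rangle\to\infty$. Thus $S'(\hat\theta)\to\infty$, and the probability that $\hat\theta$ is stationary tends to zero. ■
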